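\documentclass[twoside,leqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\dv}{\mathit{div}}

\begin{document}

\title{\Large Max-Min Diversification with Fairness Constraints:\\ A Short Proof of the One-Fifth Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair max-min diversification asks for $k$ of $n$ points in a metric space, as far apart as possible, with the number taken from each of $C$ groups lying in a given range. Wang, Mathioudakis, Li, and Fabbri gave a $\frac{1-\varepsilon}{5}$-approximation algorithm for it and stated a running time of $O(Ckn+C^k\log\frac1\varepsilon)$. We prove their approximation factor with a single rule: round an optimal solution to the coreset, and whenever two rounded points collide, relocate the one that was rounded farther. The collision itself shows that there is room to do so. The stated running time does not hold for the original algorithm. We show that a modified algorithm attains both the factor and the time bound.
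\end{abstract}

\section{Introduction}
\label{sec:intro}

A summary of a large dataset should avoid near-duplicates, and when the records describe people, it should also give each population group its share. The \emph{fair max-min diversification} (FMMD) problem models both requirements. Its objective is the smallest distance between two selected points, and its constraints bound the number of selected points in each group from below and above.

A standard way to handle large instances is to keep at most $k$ well-spread points per group and solve the problem on this \emph{coreset}. The main theorem of Wang \emph{et al.}~\cite[Section~3.2]{WMLF} concerns an algorithm of this kind, called \textsf{FMMD-S}. It asserts an approximation factor of $\frac{1-\varepsilon}{5}$ and a running time of $O(Ckn+C^k\log\frac1\varepsilon)$ for every $\varepsilon\in(0,1)$. This paper simplifies the proof of the first assertion and repairs the second.

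\subsection{Related Work}

Without fairness constraints, Ravi \emph{et al.}~\cite{RRT} showed that farthest-point greedy selection~\cite{Gonzalez} has factor $\frac12$, which is optimal unless P=NP. Moumoulidou \emph{et al.}~\cite{MMM} introduced the fair problem with exact quotas and obtained factor $\frac15$ by exhaustive search on a greedy coreset. Addanki \emph{et al.}~\cite{AMMM} adapted this coreset to doubling metrics, and Wang \emph{et al.}~\cite{WMLF} extended the approach to lower and upper bounds. These are the proofs closest to ours. They classify the groups by how many well-separated points they retain, round the optimum in the small groups, and then fill the large groups one by one. The coreset, the constant $5$, and the two uses of the triangle inequality in our proof all come from this line of work.

Recently, for a constant number of groups, Mahabadi \emph{et al.}~\cite{MNS} obtained factor $\frac16$ in polynomial time, and Ansari \emph{et al.}~\cite{Ansari} obtained factor $\frac14$ for exact quotas. Both keep a fair solution and remove its conflicts, as our proof does. Their repairs exchange many points at once and are bounded through dependency trees or the Steinitz lemma, whereas ours move one point. Mestre \emph{et al.}~\cite{MTW} obtained factor $\frac14$ for exact quotas in $2^{O(k)}n^{O(1)}$ time by LP rounding. None of these results gives the running time stated in~\cite{WMLF}.

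For the running time, we use the branching rule of Fomin \emph{et al.}~\cite[Theorem~2]{FGKS} for stable sets under a matroid constraint. The degree bound that makes it applicable is also used in~\cite{MNS}. Picking one point from each of several distant clusters, as in Lemma~\ref{lm:cluster}, is an idea from~\cite{MMM,AMMM}.

\subsection{Our Results}

We first prove that \textsf{FMMD-S}, unchanged, has factor $\frac{1-\varepsilon}{5}$ (Theorem~\ref{thm:ratio}). The core is Lemma~\ref{lm:repair}, whose proof repeats one move. It needs no classification or ordering of the groups, no separate proof that rounding is injective, and no count of surviving candidates against unfilled quotas. The lemma also gives factor $\frac15$ in $O\big(kn+k^2\binom{Ck}{k}\big)$ time, which is the cost of the enumeration that~\cite{WMLF} appeals to.

The smaller time bound stated in~\cite{WMLF} is false for \textsf{FMMD-S} itself: its number of rounds is unbounded even for $n=4$ (Appendix~\ref{sec:example}). To recover the full statement, we give a variant, \textsf{FMMD-B}, with factor $\frac{1-\varepsilon}{5}$ and running time $O(kn+C^k\log\frac1\varepsilon)$ (Theorem~\ref{thm:time}). This second part is additional work, and the proof of Theorem~\ref{thm:ratio} does not use it. As a by-product, it yields factor $\frac13$ in $2^k n^{O(1)}$ time.

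\section{Preliminaries}
\label{sec:def}

In this section, we define the problem and the coresets on which it will be solved.

\paragraph{Fair Max-Min Diversification (FMMD).}
Let $(V,d)$ be a metric space of $n$ points, partitioned into nonempty groups $V_1,\ldots,V_C$. We are given integers $k\geq2$ and $0\leq l_c\leq h_c\leq|V_c|$ with $\sum_c l_c\leq k\leq\sum_c h_c$. A set $S$ is \emph{fair} if $|S|=k$ and $l_c\leq|S\cap V_c|\leq h_c$ for every $c$. Write $\dv(S)$ for the least distance between distinct points of $S$, and $d(v,S)$ for the least distance from $v$ to a point of $S$; an empty minimum is $\infty$. We call $S$ \emph{$r$-separated} if $\dv(S)\geq r$, and abbreviate $S\cup\{v\}$ to $S+v$. The largest value of $\dv(S)$ over fair sets is $\OPT$.

Distance evaluations and arithmetic operations take unit time. In running times, $\log\frac1\varepsilon$ is understood to be at least $1$.

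\paragraph{Sketches.}
For $\delta>0$, a \emph{$\delta$-sketch} is a union $X=\bigcup_c X_c$ of $2\delta$-separated sets $X_c\subseteq V_c$, each of size at most $k$, such that
\begin{equation}\label{eq:sketch}
  \text{if } d(v,X_c)\geq2\delta \text{ for some } v\in V_c, \text{ then } |X_c|=k.
\end{equation}
The triangle inequality gives the following.

\begin{fact}[Packing]\label{f:pack}
Each point of $V$ is at distance less than $\delta$ from at most one point of $X_c$.
\end{fact}

\paragraph{The Greedy Algorithm.}
The greedy algorithm starts at any point and repeatedly adds a point farthest from those already chosen. Its first $k$ points $U$ satisfy $\dv(U)\geq\dv(T)/2$ for every $k$-set $T$~\cite{RRT}, since each chosen point is at distance less than $\dv(T)/2$ from at most one point of $T$.

Run it inside each $V_c$ to select $\min(k,|V_c|)$ points, and let $W$ be the union of these $C$ sequences. This takes $O(kn)$ time in total, and $|W|\leq Ck$. Let $X(\delta)\subseteq W$ consist of the longest $2\delta$-separated prefix of each sequence. Then $X(\delta)$ is a $\delta$-sketch: if a prefix has fewer than $k$ points and some point of its group is at distance at least $2\delta$ from it, the next greedy point would extend it.

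\section{Algorithms}
\label{sec:alg}

Section~\ref{subsec:ratio} proves the approximation factor of \textsf{FMMD-S}. Section~\ref{subsec:time} changes how the sketches are chosen and searched in order to obtain the running time.

\subsection{The Coreset-Based Approximation Algorithm}
\label{subsec:ratio}

\paragraph{Algorithm Description.}
Algorithm~\ref{alg:s} restates \textsf{FMMD-S}, with $\delta$ in place of the quantity $d'/2$ of~\cite{WMLF}. There, the test in Line~\ref{ln:test} is carried out exactly by an integer linear program.

\begin{algorithm}[ht]
\caption{\textsf{FMMD-S} (Wang \emph{et al.}~\cite{WMLF})}
\label{alg:s}
\small
\begin{algorithmic}[1]
  \STATE Let $U$ be $k$ greedy points of $V$; set $\delta\gets\dv(U)$ and $X_c\gets U\cap V_c$ for all $c$
  \LOOP
    \FOR{$c\gets1,\ldots,C$}
      \WHILE{$|X_c|<k$ and $X_c+v$ is $2\delta$-separated for some $v\in V_c\setminus X_c$}
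        \STATE Add to $X_c$ a point of $V_c$ farthest from it
      \ENDWHILE
    \ENDFOR
    \STATE If $\bigcup_c X_c$ contains a $\delta$-separated fair set, \textbf{return} one\label{ln:test}
    \STATE $\delta\gets(1-\varepsilon)\delta$
  \ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Analysis.}
The analysis rests on one lemma.

\begin{lemma}\label{lm:repair}
If $\delta\leq\OPT/5$, every $\delta$-sketch contains a $\delta$-separated fair set.
\end{lemma}

\begin{proof}
Let $\{s_1,\ldots,s_k\}$ be an optimal fair set. Place token $i$ on a point $x_i$ nearest to $s_i$ among the sketch points of its group. Two tokens \emph{collide} if they are at distance less than $\delta$. We only ever move a token to a point where it collides with no other, so colliding tokens are always in their initial positions.

Suppose tokens $i$ and $j$ collide, with $d(s_i,x_i)\geq d(s_j,x_j)$ and $s_i\in V_c$. Then
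\[
  5\delta\leq d(s_i,s_j)<d(s_i,x_i)+\delta+d(x_j,s_j)\leq2\,d(s_i,X_c)+\delta,
\]
so $|X_c|=k$ by~\eqref{eq:sketch}. By Fact~\ref{f:pack}, the other $k-1$ tokens rule out at most $k-1$ points of $X_c$. Move token $i$ to a remaining one.

Each token moves at most once, so the process ends with $k$ tokens at pairwise distance at least $\delta$. No token has left its group, so their positions form a fair set.
\end{proof}

\begin{theorem}\label{thm:ratio}
For every $\varepsilon\in(0,1)$, \textnormal{\textsf{FMMD-S}} returns a fair set $S$ with $\dv(S)\geq\frac{1-\varepsilon}{5}\OPT$.
\end{theorem}

\begin{proof}
Initially $\delta=\dv(U)\geq\OPT/2$. A set returned while $\delta>\OPT/5$ is good enough. Otherwise, consider the first round with $\delta\leq\OPT/5$, in which $\delta>\frac{1-\varepsilon}{5}\OPT$. Each $X_c$ is $2\delta$-separated, because $\dv(U)\geq2\delta$ and all later points were added under thresholds of at least $2\delta$. The exit condition of the while loop then gives~\eqref{eq:sketch}. By Lemma~\ref{lm:repair}, the algorithm returns in this round.
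\end{proof}

Applying the lemma to $X(\OPT/5)\subseteq W$ also gives the guarantee of~\cite{MMM}, for lower and upper bounds.

\begin{corollary}\label{cor:core}
The set $W$ contains a fair set of diversity at least $\OPT/5$. Hence trying all $k$-subsets of $W$ is a $\frac15$-approximation that runs in $O\big(kn+k^2\binom{Ck}{k}\big)$ time.
\end{corollary}

\subsection{A Faster Branching Algorithm}
\label{subsec:time}

We need an $O(C^k)$-time test for one value of $\delta$, and a constant-factor estimate of $\OPT$ from which to bisect. Call a set \emph{extendable} if it is contained in a fair set. Call a family of disjoint sets \emph{independent} if one point can be chosen from each so that the chosen points form an extendable set. We use two known facts.

\begin{fact}[Fairness matroid~\cite{Halabi}]\label{f:matroid}
The extendable sets form a matroid whose bases are the fair sets. A set $S$ is extendable if and only if $|S\cap V_c|\leq h_c$ for all $c$ and $\sum_c\max(|S\cap V_c|,l_c)\leq k$.
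\end{fact}

\begin{fact}[Induced matroid~\cite{Perfect,Edmonds}]\label{f:induced}
The independent subfamilies of a family of disjoint sets form a matroid. A largest one, with its chosen points, can be found in polynomial time by matroid intersection.
\end{fact}

\paragraph{Algorithm Description.}
If $C=1$, then $W$ is the greedy solution and we return it. For $C\geq2$, we run Algorithm~\ref{alg:b}, whose subroutines are given in the lemmas below.

\begin{algorithm}[ht]
\caption{\textsf{FMMD-B}}
\label{alg:b}
\small
\begin{algorithmic}[1]
  \STATE Compute $W$ and a fair set $S$ with $\dv(S)\geq\OPT/25$ (Lemma~\ref{lm:estimate})
  \STATE $L\gets\dv(S)$ and $H\gets5L$
  \WHILE{$L<(1-\varepsilon)H$}
    \STATE Set $\delta\gets(L+H)/2$ and search $X(\delta)$ for a $\delta$-separated fair set (Lemma~\ref{lm:search})
    \STATE If there is one, store it in $S$ and set $L\gets\delta$; otherwise set $H\gets\delta$
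  \ENDWHILE
  \STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Analysis.}
The packing fact that gave room for a token also bounds the branching of a search tree.

\begin{lemma}\label{lm:search}
Let $C\geq2$. In $O(C^k)$ time, one can find a $\delta$-separated fair subset of a given $\delta$-sketch $X$ or determine that there is none.
\end{lemma}

\begin{proof}
Start from $S=\emptyset$. Call $u\in X$ \emph{eligible} if $d(u,S)\geq\delta$ and $S+u$ is extendable. Pick an eligible $v$, backtracking if there is none. If $|S|=k-1$, output $S+v$ and stop. Otherwise, recurse on $S+u$ for each eligible $u$ with $d(u,v)<\delta$, including $u=v$.

Any output is a solution. Conversely, suppose $S$ is a proper subset of a solution $T$. The points of $T\setminus S$ are eligible, so $v$ exists. If one of them is at distance less than $\delta$ from $v$, its branch stays inside $T$. If not, $T+v$ is $\delta$-separated, and by Fact~\ref{f:matroid} the set $S+v$ extends to a fair subset of $T+v$. Thus some branch remains inside a solution until an output is produced.

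By Fact~\ref{f:pack}, each point has at most $C$ sketch points at distance less than $\delta$. We list these in advance in $O(C^2k^2)=O(C^k)$ time. The tree has at most $1+C+\cdots+C^{k-1}\leq2C^{k-1}$ nodes. Maintain the counts and the sum in Fact~\ref{f:matroid}, and for each group a doubly linked list of its sketch points at distance at least $\delta$ from $S$. Adding a point to $S$, or undoing this, changes at most $C$ list entries. Extendability of $S+u$ depends only on the group of $u$ and is tested in constant time, so $v$ is found among the $C$ list heads. Each node therefore costs $O(C)$.
\end{proof}

For the estimate, we branch in only two ways and postpone the choice of groups.

\begin{lemma}\label{lm:cluster}
Given $Y\subseteq V$ and $\delta>0$, there is a search taking $2^k(|Y|+C)^{O(1)}$ time that finds a $\delta$-separated fair set whenever $Y$ contains a $3\delta$-separated fair set $T$.
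\end{lemma}

\begin{proof}
Maintain an independent family $\mathcal K$ of clusters and a pool $A$, initially $\emptyset$ and $Y$. Pick $v\in A$ such that $\mathcal K$ stays independent when $\{v\}$ is added, backtracking if there is none. Branch on whether the next cluster is $\{v\}$ or the ball $\{u\in A:d(u,v)<\delta\}$. Delete from $A$ all points at distance less than $\delta$ from the new cluster. Once there are $k$ clusters, their chosen points form a $\delta$-separated fair set.

Follow the branch that takes the ball exactly when it contains a point $t\in T$. Such a step deletes only points at distance less than $3\delta$ from $t$, and the other steps delete no point of $T$. Hence the clusters that meet $T$, together with the singletons of $T\cap A$, form an independent family of size $k$. As long as $|\mathcal K|<k$, matroid augmentation (Fact~\ref{f:induced}) shows that one of these singletons can be added to $\mathcal K$. So this branch reaches $k$ clusters.
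\end{proof}

Taking $Y=V$ and trying every pairwise distance as $3\delta$ gives the $\frac13$-approximation mentioned in the introduction.

\begin{lemma}\label{lm:estimate}
Let $C\geq2$. Given the greedy sequences forming $W$, a fair set of diversity at least $\OPT/25$ can be found in $O(C^k)$ time.
\end{lemma}

\begin{proof}
We try every pairwise distance in $W$ as $5\delta$ and keep the best set found. In one trial, $5\delta$ is the best diversity of a fair subset of $W$. In that trial $\OPT/25\leq\delta\leq\OPT/5$ by Corollary~\ref{cor:core}, and it suffices to find a $\delta$-separated fair set.

For $C=2$, the pairs of $X(\delta)$ at distance less than $\delta$ form a matching, by Fact~\ref{f:pack}. A subset of $X(\delta)$ is $\delta$-separated exactly when it has at most one point in each component of this graph. By Lemma~\ref{lm:repair}, applying Fact~\ref{f:induced} to the components finds the desired set. All trials together take $k^{O(1)}=O(2^k)$ time.

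For $C\geq3$, apply Lemma~\ref{lm:cluster} to $W$. All trials take $O(2^k(Ck)^a)$ time for an absolute constant $a$. If $k\geq a$, then $2^k(Ck)^a/C^k\leq(3k)^a(2/3)^k=O(1)$, as required. If $k<a$, the enumeration in Corollary~\ref{cor:core} takes $O(C^k)$ time, and we use it instead.
\end{proof}

\begin{theorem}\label{thm:time}
For every $\varepsilon\in(0,1)$, \textnormal{\textsf{FMMD-B}} returns a fair set $S$ with $\dv(S)\geq\frac{1-\varepsilon}{5}\OPT$ in $O(kn+C^k\log\frac1\varepsilon)$ time.
\end{theorem}

\begin{proof}
The inequalities $\dv(S)\geq L$ and $H\geq\OPT/5$ hold initially. They are preserved because, by Lemma~\ref{lm:repair}, a search fails only if $\delta>\OPT/5$. On termination, $\dv(S)\geq(1-\varepsilon)H\geq\frac{1-\varepsilon}{5}\OPT$.

Let $L_0$ be the initial value of $L$. The gap $H-L$ starts at $4L_0$ and halves in each round, while $H\geq L_0$. Thus there are at most $\lceil\log_2(4/\varepsilon)\rceil$ rounds. Computing $W$ costs $O(kn)$, and the estimate and each round cost $O(C^k)$.
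\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The factor $\frac15$ for FMMD follows from one observation: if two rounded optimal points collide, one of them belongs to a group with enough sketch points to relocate it. This proves the approximation guarantee of Wang \emph{et al.} for their algorithm. A modified search also achieves the running time they stated. We do not know whether the factor $\frac13$ of Lemma~\ref{lm:cluster} can be achieved within that running time.

\begin{thebibliography}{99}
\small

\bibitem{AMMM}
R.~Addanki, A.~McGregor, A.~Meliou, and Z.~Moumoulidou.
Improved approximation and scalability for fair max-min diversification.
In \emph{ICDT}, 2022. arXiv:2201.06678.

\bibitem{Ansari}
M.~Ansari, S.~Azizeddin, A.~Bandari, P.~Mahmoudkhan, and H.~Zarabi-Zadeh.
Fair diversity maximization via local search.
arXiv:2610.04404, 2026.

\bibitem{Edmonds}
J.~Edmonds.
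Matroid intersection.
\emph{Ann. Discrete Math.}, 4:39--49, 1979.

\bibitem{Halabi}
M.~El~Halabi, S.~Mitrovi\'c, A.~Norouzi-Fard, J.~Tardos, and J.~Tarnawski.
Fairness in streaming submodular maximization: Algorithms and hardness.
In \emph{NeurIPS}, 2020. arXiv:2010.07431.

\bibitem{FGKS}
F.~V. Fomin, P.~A. Golovach, T.~Korhonen, and S.~Saurabh.
Stability in graphs with matroid constraints.
arXiv:2404.03979, 2024.

\bibitem{Gonzalez}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theoret. Comput. Sci.}, 38:293--306, 1985.

\bibitem{MNS}
S.~Mahabadi, S.~Narayanan, and V.~Sivashankar.
Local search for fair max-min diversification.
arXiv:2609.36513, 2026.

\bibitem{MTW}
J.~Mestre, L.~K. Trinh, and A.~Wirth.
Rounding the ball LP for fair max-min diversification.
arXiv:2609.34269, 2026.

\bibitem{MMM}
Z.~Moumoulidou, A.~McGregor, and A.~Meliou.
Diverse data selection under fairness constraints.
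In \emph{ICDT}, 2021. arXiv:2010.09141.

\bibitem{Perfect}
H.~Perfect.
Independence spaces and combinatorial problems.
\emph{Proc. London Math. Soc.}, 19:17--30, 1969.

\bibitem{RRT}
S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi.
Heuristic and special case algorithms for dispersion problems.
\emph{Oper. Res.}, 42(2):299--310, 1994.

\bibitem{WMLF}
Y.~Wang, M.~Mathioudakis, J.~Li, and F.~Fabbri.
Max-min diversification with fairness constraints: Exact and approximation algorithms.
In \emph{SDM}, 2023. arXiv:2301.02053.

\end{thebibliography}

\appendix

\section{Running Time of FMMD-S}
\label{sec:example}

The time analysis in~\cite{WMLF} uses two estimates that fail. The first is $\binom{Ck}{k}=O(C^k)$; already for $C=2$, we have $\binom{2k}{k}\geq4^k/(2k+1)$.

The second is that the first and last thresholds differ by a constant factor. On the real line, take $V_1=\{0,\eta\}$ and $V_2=\{1,2\}$ with $0<\eta<\frac12$. Set $k=3$, $l_1=h_1=2$, and $l_2=h_2=1$. Every fair set contains $V_1$, so $\OPT=\eta$. Since $\dv(\{0,1,2\})=1$, Algorithm~\ref{alg:s} starts with $\delta\geq\frac12$, and it cannot return until $\delta\leq\eta$. It therefore runs for at least $\log\frac{1}{2\eta}\big/\log\frac{1}{1-\varepsilon}$ rounds. This tends to infinity as $\eta\to0$ with $n$, $k$, $C$, and $\varepsilon$ fixed.

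\end{document}
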